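# Global convergence and rates for noiseless mean-field softmax policy gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agazzi and Lu showed that if entropy-regularized softmax policy gradient for an infinitely wide single hidden layer network converges, then its limit is optimal. We prove convergence, with rates, for the same noiseless dynamics. For features solving an elliptic equation in the hidden weights, such as erf and sine neurons on normalized inputs, the policy converges to the optimum unless the second moment of the weights tends to infinity. The initial weights need only have a density. In two settings we require no hypothesis on the trajectory. On finite Markov Decision Processes, erf networks with sufficiently spread Gaussian hidden weights converge exponentially. On smooth processes with continuous states and actions, weight-normalized networks with heavy-tailed initialization converge at a rate arbitrarily close to $1/t$.

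## 1. Introduction

Policy gradient methods are usually run with neural network policies, while their convergence theory mostly concerns tables and fixed features. The mean-field limit [5, 9] is a tractable model in which the features are trained as well. It replaces a wide network by a distribution $\nu_t$ of neurons, which follows a Wasserstein gradient flow.

Agazzi and Lu [1] derived this flow for entropy-regularized Markov Decision Processes (MDPs) with softmax policies. Their main theorem says that *if* $\nu_t$ converges, then the limiting policy is optimal. It assumes universal features, a Sard-type condition, and an initial support that projects onto the whole space of hidden weights. It leaves open whether training converges, and they name quantitative convergence as the main open problem.

There are two obstacles. The neurons may concentrate on a set where they no longer detect the error. The softmax may also starve good actions of probability, which makes the gradient small far from the optimum. We overcome both for several classes of features, without changing the dynamics.

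**Contributions.**

- For features solving an elliptic equation, we show that the flow preserves an explicit measure on parameter space. On an arbitrary MDP, the hypothesis that $\nu_t$ converges can then be replaced by $\liminf_t\int|\omega|^2d\nu_t<\infty$. The initial support may be arbitrarily small, and no Sard-type condition is imposed (Theorem 1).
- We bound the optimality gap in terms of the time spent with bounded second moment. For bounded trajectories and an optimal policy given by a finite network, the rate is $t^{-\alpha}$ for every $\alpha<1$ (Theorem 2).
- We prove convergence with assumptions only on the model and its initialization: exponentially on finite MDPs (Theorem 3), and polynomially on smooth continuous MDPs (Theorem 4). Neither result requires small rewards, large regularization or a good initial policy.

**Related works.** The conditional theorem of [1] follows the supervised result of Chizat and Bach [5]. Its refinements by Wojtowytsch [13] and by Petit, Poon and Peyré [11] also presuppose a limit. The rates of [6] for supervised shallow networks are local.

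For mean-field policy gradient, Kerimkulov, Leahy, Šiška and Szpruch [7] obtain exponential convergence by adding sufficiently strong noise and confinement to the weights, which changes the maximizer. Linear convergence is known for tabular policies [8], and for finite-dimensional log-linear policies that realize every $Q$-function [4]. The flow in [14] transports actions rather than network weights. We know of no earlier global convergence theorem for the flow of [1] that does not presuppose a limit.

Two ideas below have precedents. Panigrahy, Sachdeva and Zhang [10] use harmonic potentials and Laplace eigenfunctions to exclude local minima of finite networks. Sirignano and Spiliopoulos [12] deduce optimality from the *assumption* that training has a limit with a nondegenerate density. We also use the performance difference identity as in [4, 8], Łojasiewicz's trapping argument, and the classical approach to propagation of smallness through the Remez inequality [3].

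## 2. Markov Decision Processes and policy gradients

Let $\mathcal S,\mathcal A$ be Polish spaces, $P(s,a,ds')$ a transition kernel and $r(s,a)$ a bounded measurable reward. Fix a discount $\gamma\in[0,1)$, a regularization $\tau>0$ and an initial law $\rho_0$.

Policies are densities $\pi(s,\cdot)$ with respect to a probability measure $\mu$ on $\mathcal A$. Unless stated otherwise they have the form $\pi_f=e^f/\int e^fd\mu$ with $f$ bounded and measurable. The symbols $\mathbb E_\pi$, $\mathrm{Var}_\pi$ and $\mathrm{KL}$ act on the action at a fixed state. With $P_\pi=\mathbb E_\pi P$, set
$$V_\pi=\sum_{k\ge0}\gamma^kP_\pi^k\,\mathbb E_\pi[r-\tau\log\pi],\qquad Q_\pi=r+\gamma PV_\pi,\qquad \rho_\pi=\sum_{k\ge0}\gamma^k\rho_0P_\pi^k .$$

The objective is $J(\pi)=\int V_\pi d\rho_0$. By dynamic programming [7, Theorem 2.1], there is a policy $\pi^*$ that maximizes $V_\pi$ at every state. Its values $V^*,Q^*$ are bounded and satisfy $\tau\log\pi^*=Q^*-V^*$. By Lemma A.1,
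$$J(\pi^*)-J(\pi)=\tau\int \mathrm{KL}(\pi|\pi^*)\,d\rho_\pi\ \ge\ \tau\int \mathrm{KL}(\pi|\pi^*)\,d\rho_0. \tag{1}$$
Every bound on the value gap is therefore also a bound on the distance to $\pi^*$.

The derivative of $f\mapsto J(\pi_f)$ is the signed measure
$$\xi_\pi(ds,da)=\delta_\pi(s,a)\,\pi(s,a)\,\mu(da)\rho_\pi(ds),\qquad \delta_\pi=Q_\pi-\tau\log\pi-V_\pi .$$
Note that $\mathbb E_\pi\delta_\pi=0$. We write $\|\cdot\|$ for the total variation norm, and $c,C$ for positive constants that do not depend on time.

**Softmax policies in the mean-field regime.** A neuron is a pair $\omega=(u,w)\in\mathbb R\times\mathbb R^d$ of output and hidden weights. Throughout, we make two standing assumptions:

- The feature $\phi(s,a;w)$ is measurable and $C^2$ in $w$, with $\phi,\nabla_w\phi,\nabla_w^2\phi$ bounded.
- As in [1], $u$ is bounded on the support of $\nu_0$.

For a distribution $\nu$ of neurons and a finite signed measure $\zeta$ on $\mathcal S\times\mathcal A$, define
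$$f_\nu=\int u\,\phi(\cdot\,;w)\,d\nu,\qquad \pi_\nu=\pi_{f_\nu},\qquad g_\zeta(w)=\int\phi(\cdot\,;w)\,d\zeta ,$$
$$\mathcal L[\nu]=J(\pi^*)-J(\pi_\nu),\qquad G[\nu]=\int g_{\xi_{\pi_\nu}}^2\,d\nu .$$
A subscript $t$ means evaluation at $\nu_t$, and $g_t=g_{\xi_t}$.

The dynamics of [1] is $\partial_t\nu_t+\mathrm{div}(\nu_tF_t)=0$ with $F_t=\nabla_\omega(u\,g_t(w))$. We solve it along characteristics: $\nu_t=(X_t)_\#\nu_0$, where $X_t=(u_t,w_t)$ is the flow of
$$\dot u=g_t(w),\qquad \dot w=u\,\nabla g_t(w). \tag{2}$$

**Proposition 1.** *This system has a unique global solution. Each $X_t$ is a $C^1$ diffeomorphism, and*
$$-\frac{d}{dt}\mathcal L_t=D_t:=\int|F_t|^2d\nu_t\ge G_t,\qquad \|X_{t_2}-X_{t_1}\|_{L^2(\nu_0)}\le\int_{t_1}^{t_2}\sqrt{D_t}\,dt. \tag{3}$$

## 3. Simplified setting: the bandit problem

We first describe the mechanism of Theorem 1 when there is one state and $\gamma=0$. Take $\phi(a;w)=\mathrm{erf}(w\cdot x(a))$ with $|x(a)|=1$, and suppose these features are universal.

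**Statics.** At a stationary point $\nu$, the function $g_\xi$ vanishes $\nu$-almost everywhere. It is analytic, so if $\nu$ has a density then $g_\xi\equiv0$. Universality gives $\xi=0$, that is, $\pi\propto e^{r/\tau}$. Thus no suboptimal stationary point has a density.

**Dynamics.** A smooth flow keeps a density for finite times, but can lose it in the limit. Here, however, $\Delta g_t=-2w\cdot\nabla g_t$ whatever the current policy is. Along a characteristic,
$$\frac{d}{dt}\log\det\nabla X_t=\mathrm{div}\,F_t=u\,\Delta g_t=-\frac{d}{dt}|w_t|^2 .$$
The compression of volume depends only on the endpoints of the trajectory, not on the elapsed time. Mass that returns to a bounded region therefore cannot concentrate on a null set.

## 4. Results in the general setting

### 4.1 Assumptions

The first three theorems use the following conditions.

**Assumption 1.**

a) *Regularity:* $\phi$ extends to an entire function of $w$, with $|\phi(s,a;w+iw')|\le Ce^{C|w'|^2}$ for real $w,w'$.

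b) *Universal approximation:* $g_\zeta\equiv0$ only if $\zeta=0$.

c) *Elliptic equation:* $\Delta_w\phi+\kappa\,w\cdot\nabla_w\phi+\lambda\phi=0$ for some constants $\kappa,\lambda\in\mathbb R$.

d) *Initialization:* $\nu_0$ has a Lebesgue density.

For continuous features on a compact space, b) says that their span is dense in the continuous functions. Conditions a)–c) restrict the features beyond [1], and Section 5 gives examples. Condition d) allows the uniform law on any box, which the support condition of [1] excludes.

The last theorem uses a separate set of conditions.

**Assumption 2.**

a) *Smooth MDP:* $\mathcal S\times\mathcal A\subset\mathbb R^n$ is compact, $\mathcal A$ is a convex body, and $\mu$ is normalized Lebesgue measure. We have $P(s,a,ds')=p(s,a,s')\rho_0(ds')$. The functions $r$ and $p(\cdot,\cdot,s')$ have extensions, measurable in $s'$, that are bounded in $C^{n+3}(\mathbb R^n)$ uniformly in $s'$.

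b) *Normalized features:* $d=n+1$, $\phi$ is uniformly Lipschitz in $a$, and with $y=(s,a,1)$,
$$|\nabla_w\phi|+\Big|\phi-\frac{(w\cdot y)_+}{|w|}\Big|\le\frac C{|w|}.$$

c) *Initialization:* the $w$-marginal of $\nu_0$ is rotation invariant, and $\nu_0(|w|\ge R)\ge cR^{-\beta}$ for $R\geq1$, where $0<\beta<2/9$.

### 4.2 An invariant measure

**Proposition 2.** *Under Assumption 1, every $X_t$ preserves the measure*
$$m(d\omega)=e^{(\lambda u^2+\kappa|w|^2)/2}\,du\,dw .$$
*Consequently there is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that*
$$\nu_t(E)\le\eta(m(E))\quad\text{for all }t\ge0\text{ and all Borel sets }E. \tag{4}$$

### 4.3 Optimality

Write $M_2(\nu)=\int|\omega|^2d\nu$.

**Theorem 1.** *Let Assumption 1 hold. If $\liminf_{t\to\infty}M_2(\nu_t)<\infty$, then $\mathcal L_t\to0$.*

The hypothesis holds whenever the trajectory has a single accumulation point in $W_2$. No continuity of $P$ and no coverage by $\rho_0$ is required.

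For a quantitative version, let $\ell_M(t)$ be the Lebesgue measure of $\{t'\in[0,t]:M_2(\nu_{t'})\le M\}$.

**Theorem 2.** *Let Assumption 1 hold, and suppose $P(s,a,\cdot)\le C\rho_0$ for all $s,a$. For every $M>0$ and $\alpha\in(0,1)$ there is a constant $C$ such that*
$$\mathcal L_t\le C\big(\log(2+\ell_M(t))\big)^{-\alpha}\qquad\text{for all }t\ge0 .$$
*If $\mathcal L[\nu^*]=0$ for some compactly supported $\nu^*$, for example a finite network, then*
$$\mathcal L_t\le C(1+\ell_M(t))^{-\alpha}.$$

If the second moment stays below $M$, then $\ell_M(t)=t$. The proof uses (4) and analyticity to control $g_t$ at the optimal neurons by its values at the current neurons, even when their supports are disjoint.

### 4.4 Unconditional convergence

**Theorem 3.** *Let $\mathcal S,\mathcal A$ be finite, and let $\rho_0,\mu$ have full support.*

*(i) Under Assumption 1, either $\nu_t(B)\to0$ for every ball $B$, or $\mathcal L_t\le Ce^{-ct}$ and $X_t$ converges uniformly on the support of $\nu_0$.*

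*(ii) Let $\phi=\mathrm{erf}(w\cdot x(s,a))$, where the $x(s,a)$ are pairwise non-parallel unit vectors. There is $v_0$, depending only on these vectors, with the following property. If $\nu_0$ has a density and its $w$-marginal is $\mathcal N(0,vI)$ with $v>v_0$, then the second alternative in (i) holds.*

The threshold $v_0$ does not depend on $r$, $P$, $\gamma$ or $\tau$.

**Theorem 4.** *Let Assumption 2 hold. For every $\alpha<1-9\beta/2$ there is a constant $C$ such that*
$$\mathcal L_t\le C(1+t)^{-\alpha}\qquad\text{for all }t\ge0 .$$

In both unconditional results, neurons that start far out keep their features for a long time and continue to detect $\xi_t$. It remains to exclude starvation of actions. On finite MDPs we use the fact that giving a little probability to an unused action raises the regularized value. On convex action spaces we use the transition layer between starved and used actions, whose volume is bounded below by the Poincaré inequality.

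## 5. Examples

**(a) Ridge features.** Let $\mathcal S\times\mathcal A\subset\mathbb R^n$ be compact, $y=(s,a,1)$, $x=y/|y|$ and $\phi=\sigma(w\cdot x)$. Assumptions 1a) and 1c) hold in the following cases.

| $\sigma(z)$ | $\kappa$ | $\lambda$ |
|---|---|---|
| $\mathrm{erf}(z)$ | 2 | 0 |
| $\sin z$ | 0 | 1 |
| $e^{-z^2/2}$ | 1 | 1 |

For 1b), suppose $g_\zeta\equiv0$ and expand at $w=0$. The measure $x_\#\zeta$ annihilates all odd polynomials in the first two cases, and all even polynomials in the third. It is therefore symmetric or antisymmetric under $x\mapsto-x$. Since it lives on an open hemisphere, it vanishes.

**(b) Smoothing of arbitrary features.** Let $\phi_0(\cdot\,;w')$, $w'\in\mathbb R^{d-1}$, be bounded, continuous in $w'$ and universal in the sense of 1b). Add a trainable scale $w_d$ and set
$$\chi(\cdot\,;w)=\phi_0(\cdot\,;w'/|w_d|),\qquad \phi(\cdot\,;w)=\mathbb E\,\chi(\cdot\,;w+Z),\qquad Z\sim\mathcal N(0,I).$$
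The Gaussian kernel gives 1a), and injectivity of Gaussian convolution gives 1b). Since $\chi$ is scale invariant, $\phi(\cdot\,;w/\sqrt t)=\mathbb E\chi(\cdot\,;w+\sqrt tZ)$ solves the heat equation. At $t=1$ this is 1c) with $\kappa=1$, $\lambda=0$.

**(c) Weight-normalized softplus.** The feature $\log(1+e^{w\cdot y})/\sqrt{1+|w|^2}$ satisfies Assumption 2b). Zero output weights and multivariate Student hidden weights with $\beta$ degrees of freedom satisfy 2c). They also satisfy the support condition of [1].

**(d) Assumption 1c) cannot be dropped from Theorem 1.** Consider a bandit with two actions, uniform $\mu$, and $r(1)<r(2)$. Take $\phi(1;w)=1+\sin^2w$, $\phi(2;w)=1$, and $\nu_0$ uniform on $[1,2]\times[-\frac12,\frac12]$. Conditions a), b) and d) hold.

As long as all output weights are positive, $f_t(1)\ge f_t(2)$, so $g_t=-k_t\sin^2w$ with $k_t>0$. Then $u$ and $|w|$ are nonincreasing and $u^2+\log\cos w$ is conserved. Hence $u^2\ge1+\log\cos\frac12>0$ for all time. The trajectory is bounded and never prefers the better action.

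## 6. Conclusions and future work

For the features considered here, the convergence hypothesis of [1] can be weakened to recurrence on arbitrary MDPs, and removed in the settings of Theorems 3 and 4.

We have not removed it for all features allowed in [1]. On continuous spaces with light-tailed initialization we still need the recurrence hypothesis of Theorem 1. Like convergence of $\nu_t$, this hypothesis forces the optimal policy to be representable by a distribution of neurons. Some of our constants come from compactness and are not explicit. Effective constants, finite width and sampled gradients remain to be treated.

## Appendix A. Derivation of the dynamics

**Lemma A.1.** *For policies $\pi,\pi'$,*
$$J(\pi')-J(\pi)=\int\big(\mathbb E_{\pi'}\delta_\pi-\tau\,\mathrm{KL}(\pi'|\pi)\big)\,d\rho_{\pi'} . \tag{A.1}$$
*On finite spaces $\pi'$ may have zeros. Moreover (1) holds, and $\xi_\pi=0$ implies $J(\pi)=J(\pi^*)$.*

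*Proof.* The Bellman equations give
$$V_{\pi'}-V_\pi=\gamma P_{\pi'}(V_{\pi'}-V_\pi)+\mathbb E_{\pi'}[Q_\pi-\tau\log\pi'-V_\pi].$$
Iterating and integrating against $\rho_0$ yields (A.1). Since $\delta_{\pi^*}=0$, (1) follows.

If $\xi_\pi=0$, then $\delta_\pi=0$ almost everywhere for $\rho_\pi\otimes\mu$. From $\pi^*\le C\pi$ we get $\rho_0P_{\pi^*}^k\le C^k\rho_0P_\pi^k$, so $\rho_{\pi^*}\ll\rho_\pi$. Now (A.1) with $\pi'=\pi^*$ gives $J(\pi^*)\le J(\pi)$. ∎

**Lemma A.2.** *If uniformly bounded functions $f_j$ converge pointwise to $f$, then $J(\pi_{f_j})\to J(\pi_f)$ and $\|\xi_{\pi_{f_j}}-\xi_{\pi_f}\|\to0$.*

*Proof.* Write $\pi_j=\pi_{f_j}$ and $\pi=\pi_f$. By dominated convergence, $\pi_j$, $\log\pi_j$ and each term in the series for $V_{\pi_j}$ converge pointwise and boundedly. Hence so do $V_{\pi_j}$, $Q_{\pi_j}$ and $\delta_{\pi_j}$.

For probability measures $\rho',\rho$,
$$\|\rho'P_{\pi_j}-\rho P_\pi\|\le\|\rho'-\rho\|+\iint|\pi_j-\pi|\,d\mu\,d\rho .$$
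By induction, each term in the series for $\rho_{\pi_j}$ converges in total variation, and therefore so does the sum. Both claims follow by dominated convergence. ∎

*Proof of Proposition 1.* On bounded sets of functions $f$, the maps $f\mapsto\pi_f$ and $f\mapsto\log\pi_f$ are Lipschitz in the supremum norm. By the resolvent identity for $(I-\gamma P_\pi)^{-1}$, the same holds for $V$ and $Q$, and for $\rho$ and $\xi$ in total variation. Since $|\log\pi_f|\le2\|f\|_\infty$, we also have $\|\xi_{\pi_f}\|\le C(1+\|f\|_\infty)$.

Thus (2) is an ODE for $X_t-\mathrm{id}$ in the Banach space of bounded continuous maps on $\mathrm{supp}\,\nu_0$, with a right side that is Lipschitz on bounded sets. The quantity $U_t=\sup|u_t|$ satisfies $U_t\le U_0+C\int_0^t(1+U)$, and $|\dot w_t|\le CU_t(1+U_t)$. So the unique local solution is global. The resulting field $F_t$ is $C^1$ in $\omega$ and has linear growth on bounded time intervals. Its flow therefore consists of diffeomorphisms of $\mathbb R^{1+d}$.

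Insert $\pi_{f+h}=\pi_f(1+h-\mathbb E_{\pi_f}h+O(\|h\|_\infty^2))$ into (A.1). The KL term is $O(\|h\|_\infty^2)$, so
$$J(\pi_{f+h})-J(\pi_f)=\int h\,d\xi_{\pi_f}+O(\|h\|_\infty^2).$$
Since $\dot f_t=\int\nabla_\omega(u\phi)\cdot F_t\,d\nu_t$, the chain rule gives the identity in (3). The displacement bound is Minkowski's inequality. ∎

## Appendix B. Proofs of optimality

Assumption 1 holds throughout this appendix.

### B.1 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* The equation in 1c) is linear, so $g_t$ satisfies it. By Liouville's formula and (2),
$$\frac d{dt}\log\det\nabla X_t=u_t\Delta g_t(w_t)=-\kappa\,w_t\cdot\dot w_t-\lambda u_t\dot u_t .$$
Thus $e^{(\lambda u_t^2+\kappa|w_t|^2)/2}\det\nabla X_t$ is constant in time, which is the invariance of $m$.

Put $\eta(\epsilon)=\sup\{\nu_0(E):m(E)\le\epsilon\}$. Then $\eta(0+)=0$ because $\nu_0\ll m$, and $\nu_t(E)=\nu_0(X_t^{-1}E)\le\eta(m(E))$. ∎

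Let $\mathcal K_M$ be the set of probability measures $\nu$ with $M_2(\nu)\le M$ and $\nu(O)\le\eta(m(O))$ for all open sets $O$. It contains every $\nu_t$ with $M_2(\nu_t)\le M$.

**Lemma B.1.** *The set $\mathcal K_M$ is weakly compact and $\mathcal L$ is continuous on it. For each $\epsilon>0$, the functional $G$ is bounded below by a positive constant on $\mathcal K_M\cap\{\mathcal L\ge\epsilon\}$.*

*Proof.* Compactness follows from the Prokhorov and portmanteau theorems. If $\nu_j\to\nu$ in $\mathcal K_M$, then $u$ is uniformly integrable, so $f_{\nu_j}\to f_\nu$ pointwise and boundedly. By Lemma A.2, $\mathcal L$ converges and the corresponding functions $g$ converge uniformly. Hence $\mathcal L$ and $G$ are continuous on $\mathcal K_M$.

By outer regularity of $m$, every $\nu\in\mathcal K_M$ has a density. If $G[\nu]=0$, the analytic function $g_{\xi_{\pi_\nu}}$ vanishes on a set of positive Lebesgue measure, hence everywhere. Then $\xi_{\pi_\nu}=0$ by 1b), and $\mathcal L[\nu]=0$ by Lemma A.1. Compactness gives the last claim. ∎

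*Proof of Theorem 1.* By (3), $M_2(\nu_t)^{1/2}$ changes by at most $\sqrt{\mathcal L_0}$ in unit time. The hypothesis therefore gives $\ell_M(\infty)=\infty$ for some $M$. If the nonincreasing function $\mathcal L_t$ had a positive limit, Lemma B.1 would give $\int_0^\infty G_t\,dt=\infty$. This contradicts (3). ∎

### B.2 Proof of Theorem 2

We use the Remez inequality of [3]: for a convex body $B\subset\mathbb R^d$, a measurable $E\subset B$ and a real polynomial $T$ of degree at most $k$,
$$\sup_B|T|\le(4d|B|/|E|)^k\sup_E|T|.$$

**Lemma B.2.** *Fix $R_0\ge1$, $p>0$ and $\theta\in(0,1)$. There is $C$ such that, whenever $\nu_t(|\omega|\le R_0)\ge p$, $\|\zeta\|\le1$ and $R\ge1$,*
$$\sup_{|w|\le R}|g_\zeta(w)|\le\exp\big(CR^{2/(1-\theta)}\big)\,\|g_\zeta\|_{L^2(\nu_t)}^\theta .$$

*Proof.* We may assume $R\ge R_0$. Write $g=g_\zeta$ and take any $\epsilon>\sqrt{2/p}\,\|g\|_{L^2(\nu_t)}$. Let $E=\{|w|\le R_0:|g(w)|\le\epsilon\}$. Markov's inequality gives $\nu_t([-R_0,R_0]\times E)\ge p/2$. By (4), $|E|\ge c$ with $c$ independent of $t$ and $\zeta$.

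Let $T_k$ be the Taylor polynomial of $g$ at $0$ of degree $k$, and suppose $\sqrt k\ge2R$. Apply Cauchy's estimates on discs of radius $\sqrt k$ in complex lines through $0$. By 1a),
$$|g(w)-T_k(w)|\le(C|w|/\sqrt k)^k\qquad(|w|\le R).$$
The Remez inequality then bounds $|T_k|$ by $C^k(\epsilon+k^{-k/2})$ on $\{|w|\le R_0\}$. By Chebyshev's growth bound for polynomials, applied on lines through $0$, passing to radius $R$ costs a factor of at most $(2R/R_0)^k$. Hence
$$\sup_{|w|\le R}|g|\le(CR)^k(\epsilon+k^{-k/2}).$$
After enlarging $C$, this also holds for $1\le\sqrt k<2R$, because $g$ is uniformly bounded.

If $\epsilon<1$, let $j$ be the largest integer with $j^{-j/2}>\epsilon$, and take $k=j+1$. Then
$$\sup_{|w|\le R}|g|\le2(CR)^{j+1}\epsilon\le2CR\,\epsilon^\theta\,(CR)^jj^{-(1-\theta)j/2}\le\exp\big(C'R^{2/(1-\theta)}\big)\epsilon^\theta .$$
The last step uses $x^jj^{-qj}\le\exp(qx^{1/q})$ for $x,q>0$. For $\epsilon\ge1$ the final bound follows from boundedness of $g$. Let $\epsilon$ decrease to its lower limit. ∎

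*Proof of Theorem 2.* Consider times with $M_2(\nu_t)\le M$ and $\mathcal L_t>0$. We show that, in the two cases respectively,
$$G_t\ge\exp\big(-C\mathcal L_t^{-1/\alpha}\big),\qquad G_t\ge c\,\mathcal L_t^{1+1/\alpha}. \tag{B.1}$$

By Lemma B.1 it suffices to treat $\mathcal L_t$ below any fixed positive threshold. If $\mathcal K_M$ contains no optimal measure, then $\mathcal L$ is bounded away from zero on it and there is nothing more to prove. We may thus fix an optimal $\nu^*$ with finite second moment, compactly supported in the second case.

*Comparison with $\nu^*$.* The assumption on $P$ gives $\rho_{\pi_t}\le C\rho_0$ and
$$0\le Q^*-Q_t=\gamma P(V^*-V_t)\le C\mathcal L_t .$$
By (1), $\pi_{\nu^*}=\pi^*$ at $\rho_0$-almost every state. Set $h=f_{\nu^*}-f_t$ and $\bar h=h-\mathbb E_{\pi_t}h$. These functions are uniformly bounded, so $\mathrm{KL}(\pi_t|\pi^*)=\log\mathbb E_{\pi_t}e^{\bar h}$ is comparable to $\mathbb E_{\pi_t}\bar h^2$. By (1),
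$$c\mathcal L_t\le\int\mathbb E_{\pi_t}\bar h^2\,d\rho_{\pi_t}\le C\mathcal L_t .$$

The function $\delta_t-\tau\bar h$ is the $\pi_t$-centering of $Q_t-Q^*$, so it is bounded by $C\mathcal L_t$. For small $\mathcal L_t$ we conclude that
$$\int h\,d\xi_t=\int\bar h\,d\xi_t\ge c\mathcal L_t-C\mathcal L_t^{3/2}\ge c'\mathcal L_t,\qquad \|\xi_t\|\le C\sqrt{\mathcal L_t}\le1 .$$

*Gradient bound.* By Fubini's theorem, $\int h\,d\xi_t=\int ug_t\,d\nu^*-\int ug_t\,d\nu_t$. The last integral is at most $\sqrt{MG_t}\le CG_t^{\theta/2}$ in absolute value. Apply Lemma B.2 with $R_0=1+\sqrt{2M}$ and $p=1/2$. This gives, for all $R\geq1$,
$$\mathcal L_t\le\exp\big(CR^{2/(1-\theta)}\big)G_t^{\theta/2}+C\sqrt{\mathcal L_t}\int_{|w|>R}|u|\,d\nu^* .$$

The remaining integral is at most $M_2(\nu^*)/R$. Taking $R$ a large multiple of $\mathcal L_t^{-1/2}$ and $\theta=1-\alpha$ proves the first bound in (B.1). If $\nu^*$ has compact support, the integral vanishes for a fixed $R$, and $\theta=2\alpha/(1+\alpha)$ proves the second.

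*Integration.* By (3) and monotonicity, the first bound gives $\mathcal L_0\ge\ell_M(t)\exp(-C\mathcal L_t^{-1/\alpha})$. The second gives $\mathcal L_t^{-1/\alpha}\ge\mathcal L_0^{-1/\alpha}+c\,\ell_M(t)$. Rearranging proves the theorem. ∎

## Appendix C. Proofs of unconditional convergence

### C.1 Proof of Theorem 3

Let $\Gamma_t=\mathcal L_t-\lim_{t'\to\infty}\mathcal L_{t'}$. The next lemma needs no lower bound on action probabilities.

**Lemma C.1.** *In the setting of Theorem 3, $\Gamma_t\le C\|\xi_t\|^2$ for all large $t$.*

*Proof.* The set of all policies, including those with zeros, is compact. On it $J$ is continuous and $Q_\pi,V_\pi$ are bounded. Fix such a policy $\pi'$, and let $\pi$ be a positive policy close to it.

Where $\pi'=0$, the term $-\tau\log\pi$ makes $\delta_\pi$ positive, so $(\pi'-\pi)\delta_\pi\le0$. Where $\pi'>0$, we have $|\delta_\pi|\le C\|\xi_\pi\|$, because $\rho_\pi\ge\rho_0>0$. At a given state put $z=\int|\pi'-\pi|d\mu$. Using $\mathbb E_\pi\delta_\pi=0$ and Pinsker's inequality,
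$$\mathbb E_{\pi'}\delta_\pi-\tau\mathrm{KL}(\pi'|\pi)\le C\|\xi_\pi\|z-\tau z^2/2\le C'\|\xi_\pi\|^2 .$$
By (A.1), $J(\pi')-J(\pi)\le C\|\xi_\pi\|^2$ in a neighborhood of $\pi'$.

Cover the compact set $\{J=\lim_tJ(\pi_t)\}$ by finitely many such open neighborhoods, centered in that set. Their union contains $\pi_t$ for all large $t$. ∎

If $\Gamma$ vanishes at a finite time, the flow is stationary from then on and $G_t=0$. Under Assumption 1 this forces $\xi_t=0$, as in Lemma B.1, and the theorem is immediate. We therefore assume $\Gamma_t>0$ for all $t$.

*Proof of (i).* Suppose the first alternative fails. Then $\nu_{t_j}(|\omega|\le R)\ge2p$ for some $R,p>0$ and $t_j\to\infty$. As long as $\int_{t_j}^t\sqrt D\le\sqrt p$, (3) and Markov's inequality give $\nu_t(|\omega|\le R+1)\ge p$.

By analyticity and 1b), $\zeta\mapsto\sup_{|w|\le1}|g_\zeta|$ is a norm on the finite-dimensional space of signed measures. Lemma B.2 therefore gives $\|g_\zeta\|_{L^2(\nu_t)}\ge c$ whenever $\|\zeta\|=1$. With Lemma C.1, we obtain for these times and large $j$
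$$D_t\ge c\|\xi_t\|^2\ge c'\Gamma_t, \tag{C.1}$$
with constants independent of $j$. Thus $\sqrt{D_t}\le-C\frac d{dt}\sqrt{\Gamma_t}$, and $\int_{t_j}^t\sqrt D\le C\sqrt{\Gamma_{t_j}}$.

For large $j$ the right side is less than $\sqrt p$. By continuity, (C.1) then holds for all $t\ge t_j$. Hence $\Gamma_t\le Ce^{-ct}$ and $\int_0^\infty\|\xi_t\|dt<\infty$.

By (2), first $u_t$ and then $w_t$ converge uniformly on $\mathrm{supp}\,\nu_0$. So $f_t$ has a finite limit, at which $\xi=0$. Lemma A.1 gives $\lim_t\mathcal L_t=0$, that is, $\Gamma_t=\mathcal L_t$. ∎

*Proof of (ii).* List the inputs as $x_1,\dots,x_K$. The hyperplanes $x_i^\perp$ are distinct. Crossing one of them at a generic point changes exactly one coordinate of $(\mathrm{sgn}(w\cdot x_i))_i$, so these sign vectors span $\mathbb R^K$.

Choose unit vectors $e_1,\dots,e_K$ whose sign vectors $\sigma_j\in\{\pm1\}^K$ form a basis. Then
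$$\max_j|\sigma_j\cdot\zeta|\ge2c_0\|\zeta\|\quad\text{for all }\zeta,$$
with $c_0>0$. Since $g_\zeta(Re_j)\to\sigma_j\cdot\zeta$ as $R\to\infty$, condition 1b) holds, and hence so does Assumption 1. Set $b=\min_{i,j}|e_j\cdot x_i|$ and $v_0=b^{-2}$.

Let $I_t=2+\int_0^t\|\xi\|$, so that $|u_t|\le CI_t$. Fix $t$ and put $z=z_0+\sqrt{2\log I_t}$, where $z_0$ is a constant chosen below. Consider a neuron whose hidden weight starts in the unit ball $B_j$ centered at $(z+2)e_j/b$.

While this weight has moved by at most $1$, we have $\sigma_{j,i}\,w\cdot x_i\ge z$ for all $i$. Its speed at time $t'$ is then at most $Ce^{-z^2}I_{t'}\dot I_{t'}$. Up to time $t$ it moves by at most $Ce^{-z^2}I_t^2\le Ce^{-z_0^2}$. Choose $z_0$ so that this is less than $1$ and $1-\mathrm{erf}(z_0)\le c_0$. Then, for some $j$, all neurons starting in $B_j$ satisfy $|g_t(w_t)|\ge c_0\|\xi_t\|$.

Since $vb^2>1$, the mass of these neurons is at least
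$$c\exp\Big(-\frac{((z+2)/b+1)^2}{2v}\Big)\ge\frac{c'}{I_t}.$$
Therefore $D_t\ge c\|\xi_t\|^2/I_t$. By Lemma C.1, for large $t$,
$$-\frac d{dt}\sqrt{\Gamma_t}\ge c\,\frac{\|\xi_t\|}{I_t}=c\,\frac d{dt}\log I_t .$$
So $I_t$ is bounded. By (2) all displacements on $\mathrm{supp}\,\nu_0$ are uniformly bounded, which excludes the first alternative in (i). ∎

### C.2 Proof of Theorem 4

Assumption 2 now holds. The first lemma rules out starvation at a cost nearly linear in the Lipschitz constant of the logits. A pointwise lower bound on $\pi$ would cost an exponential factor.

**Lemma C.2.** *Let $\pi,\bar\pi$ be probability densities on $\mathcal A$ with $|\log\bar\pi|\le K$. Suppose $\log(\pi/\bar\pi)$ is $\Lambda$-Lipschitz, with $\Lambda\ge2$. Then*
$$\mathrm{KL}(\pi|\bar\pi)\le C(K,\mathcal A)\,\Lambda\log\Lambda\ \mathrm{Var}_\pi\big(\log(\pi/\bar\pi)\big).$$

*Proof.* Put $k=\mathrm{KL}(\pi|\bar\pi)$, $h=\log(\pi/\bar\pi)-k$ and $\sigma^2=\mathbb E_\pi h^2$. Then
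$$\mathbb E_{\bar\pi}e^h=e^{-k},\qquad\mathbb E_{\bar\pi}he^h=0,\qquad\mathbb E_{\bar\pi}h^2e^h=e^{-k}\sigma^2 .$$
The function $he^h-e^h+1$ is at most $1$ for $h\le-2$, and at most $Ch^2e^h$ for $h\ge-2$. Integrating it against $\bar\pi$ gives
$$1-e^{-k}\le C\sigma^2+C\mu(h\le-2).$$

Apply the $L^1$ Poincaré inequality on the convex body $\mathcal A$ to $\varphi=\min\{1,(h+2)_+\}$:
$$\mu(h\le-2)\,\mu(h\ge-1)\le\iint|\varphi(a)-\varphi(a')|\,d\mu\,d\mu\le C\Lambda\,\mu(-2<h<-1)\le C\Lambda e^{-k}\sigma^2 .$$
If $\sigma^2\le1/2$, then $\pi$ gives mass at least $1/2$ to $\{|h|\le1\}$, where its density is at most $Ce^k$. Hence $\mu(h\ge-1)\ge ce^{-k}$, and $\mu(h\le-2)\le C\Lambda\sigma^2$. This proves $1-e^{-k}\le C\Lambda\sigma^2$, which is trivial when $\sigma^2>1/2$.

Within distance $1/\Lambda$ of its maximum point, $\pi/\bar\pi$ is at least $e^{-1}$ times its maximum. By convexity that region has $\mu$-measure at least $c\Lambda^{-\dim\mathcal A}$. So $k\le\log\max(\pi/\bar\pi)\le C\log\Lambda$. Conclude with $k\le(1+k)(1-e^{-k})$. ∎

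The second lemma is a standard ridge representation; compare [2].

**Lemma C.3.** *If $\|Q\|_{C^{n+3}(\mathbb R^n)}\le1$, there is a measurable $q$ on the unit sphere of $\mathbb R^{n+1}$, with $|q|\le C$, such that*
$$Q(s,a)=\int q(\vartheta)\,(\vartheta\cdot y)_+\,d\vartheta\quad\text{on }\mathcal S\times\mathcal A .$$
*Here $d\vartheta$ is the uniform probability measure.*

*Proof.* After multiplying $Q$ by a fixed cutoff equal to $1$ on $\mathcal S\times\mathcal A$, we have $|\hat Q(k)|\le C(1+|k|)^{-n-3}$. Fourier inversion in polar coordinates writes $Q(x)=\int_{\mathbb S^{n-1}}Q_e(e\cdot x)\,de$, with real profiles $Q_e$ bounded in $C^2(\mathbb R)$.

Multiply the profiles by a fixed cutoff supported in an interval $[-Z,Z]$, without changing their values at the points $e\cdot x$ with $x\in\mathcal S\times\mathcal A$. Then $Q_e(z)=\int_{-Z}^ZQ_e''(z')(z-z')_+dz'$. Finally change variables by $(e,z')\mapsto(e,-z')/\sqrt{1+z'^2}$, a diffeomorphism from $\mathbb S^{n-1}\times[-Z,Z]$ onto a closed band of the sphere. ∎

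*Proof of Theorem 4.* Put $\beta'=3\beta/2<1/3$.

*Step 1: uniform bounds.* We have $V_t\le\|r\|_\infty/(1-\gamma)$ and $J(\pi_t)\ge J(\pi_0)$. Hence
$$\|V_t\|_{L^1(\rho_0)}\le C,\qquad\int\mathbb E_{\pi_t}\log\pi_t\,d\rho_{\pi_t}\le C .$$
By 2a), $Q_t$ is therefore bounded in $C^{n+3}$. Since $\mathbb E_\pi|\log\pi|\le\mathbb E_\pi\log\pi+2/e$ and $\delta_t$ is the centering of $Q_t-\tau\log\pi_t$, we get $\|\xi_t\|\le C$. By (2), $|u_t|\le C(1+t)$ on $\mathrm{supp}\,\nu_0$.

*Step 2: distant neurons.* Fix $t$ and let $T=T_0+t$, with $T_0$ a large constant. Suppose $|w_0|\ge T^{3/2}$. Up to time $t$, and while $|w|\ge|w_0|/2$, condition 2b) gives $|\dot w|\le CT/|w_0|$. For $T_0$ large it follows by continuity that
$$|w_t-w_0|\le CT^2/|w_0|\le C|w_0|/T\le|w_0|/4 .$$
Using 2b) again, $|\phi(\cdot\,;w_t)-(\vartheta\cdot y)_+|\le C/T$, where $\vartheta=w_0/|w_0|$.

By 2c), these neurons have mass at least $cT^{-\beta'}$, and among them $\vartheta$ is uniformly distributed. Lemma C.3 and the Cauchy–Schwarz inequality give
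$$\Big|\int Q_t\,d\xi_t\Big|\le C\,\mathbb E_{\nu_0}\big[\,|g_t(w_t)|\ \big|\ |w_0|\ge T^{3/2}\big]+\frac CT\le C(1+t)^{\beta'/2}\sqrt{D_t}+\frac C{1+t}. \tag{C.2}$$

*Step 3: output weights.* Let $N_t=\int u^2d\nu_t$ and $W_t=\int\mathbb E_{\pi_t}\delta_t^2\,d\rho_{\pi_t}$. By (2), $\dot N_t=2\int f_t\,d\xi_t$. Also $W_t=\int(Q_t-\tau f_t)\,d\xi_t$, because $\xi_t$ annihilates functions of the state. Thus
$$\frac\tau2\dot N_t+W_t=\int Q_t\,d\xi_t . \tag{C.3}$$

*Step 4: the gap.* Let $\bar\pi_t=\pi_{Q_t/\tau}$. The integrand of (A.1) with $(\pi',\pi)=(\pi^*,\pi_t)$ equals $\tau\mathrm{KL}(\pi_t|\bar\pi_t)-\tau\mathrm{KL}(\pi^*|\bar\pi_t)$. Since $\rho_{\pi^*}\le C\rho_0\le C\rho_{\pi_t}$,
$$\mathcal L_t\le C\int\mathrm{KL}(\pi_t|\bar\pi_t)\,d\rho_{\pi_t}.$$

By Step 1, $\log\bar\pi_t$ is uniformly bounded. The function $\log(\pi_t/\bar\pi_t)$ is $C(1+\sqrt{N_t})$-Lipschitz in $a$, and its centering is $-\delta_t/\tau$. Lemma C.2 yields
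$$\mathcal L_t\le C(1+\sqrt{N_t})\log(2+N_t)\,W_t . \tag{C.4}$$

*Step 5: bootstrap.* Suppose $\mathcal L_t\le C(1+t)^{-\alpha}$ for some $\alpha\in[0,1-3\beta')$. This holds for $\alpha=0$. By (3), $\int_T^{2T}\sqrt{D_t}\,dt\le\sqrt{T\mathcal L_T}$. Integrate (C.3), use (C.2), and sum over dyadic intervals. For $T\ge2$ this gives
$$\sup_{t\le T}N_t+\int_0^TW_t\,dt\le CT^{(1+\beta'-\alpha)/2}.$$
By (C.4) and monotonicity,
$$T\mathcal L_T\le\int_0^T\mathcal L_t\,dt\le CT^{3(1+\beta'-\alpha)/4}\log T .$$

The decay bound therefore holds with every exponent smaller than $\frac34\alpha+\frac14(1-3\beta')$. Finitely many iterations reach any exponent below $1-3\beta'=1-9\beta/2$. ∎
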